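\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\law}{\stackrel{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On a Sparre Andersen Identity for Bayesian\\
Estimators and Their Exact Limiting Distributions\\
in Change-Point Type Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many change-point type models the limiting likelihood ratio $Z$ is the
exponent of a two-sided L\'evy process, and the efficient estimators are the
Bayesian ones. For a general convex loss function, we express their limiting
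distribution and the minimax risk through one ordinary differential equation
driven by a one-sided L\'evy process. The key is an extension of Sparre
Andersen's identity. In its simplest form it says that, for any L\'evy process
$X$, the median of the measure $e^{X(x)}dx$ on $[0,T]$ has the same law as
$\int_0^T(1+e^{-X(r)})^{-1}dr$. For the posterior median, and for every other
posterior quantile, we obtain the limiting distribution by quadratures in all
these models. The minimax absolute error equals
$\int_0^\infty\eb\,[Z(r)/(1+Z(r))]\,dr$, which is $4\ln2$ in the Brownian case.
We also bound the minimax risk sharply in terms of the Hellinger distance.
\end{abstract}

\section{Introduction}

The method of Ibragimov and Khasminskii~\cite{IKh} reduces an asymptotic
estimation problem to the study of a single random process, the limiting
likelihood ratio. The limits of the maximum likelihood estimator and of the
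Bayesian estimators are functionals of this process. In regular models these
functionals are Gaussian, and nothing remains to be computed.

In change-point type models the reduction leaves a gap. The maximum likelihood
estimator tends to the location of the maximum of a process with independent
increments. Its law can be found by fluctuation theory, but in general this
estimator is not efficient. The Bayesian estimators are efficient, but they
depend on the whole trajectory, and their laws and risks are usually obtained
by simulation. Our aim is to show that the basic identity of fluctuation theory
has a counterpart for the Bayesian estimators, and to use it to compute these
laws and risks.

\subsection*{The process \boldmath$Z$}

Let $X$ be a real L\'evy process on $\RR_+$, not identically zero, with
$\eb e^{X(1)}=1$. Let $\widetilde X$ be an independent L\'evy process such that
$\pb\{\widetilde X(r)\in dx\}=e^x\,\pb\{X(r)\in dx\}$. We put
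\begin{equation}\label{Z}
Z(r)=e^{X(r)}\quad\text{and}\quad Z(-r)=e^{-\widetilde X(r)},\qquad r\geq0,
\end{equation}
and define $\phi$ and the Hellinger exponent $h$ by
$$
\eb Z^s(r)=e^{-r\phi(s)}\quad(r\geq0,\ 0\leq\Re s\leq1),\qquad h=\phi(1/2).
$$
For $0<\Re s<1$ we have $\Re\phi(s)\geq\phi(\Re s)>0$. By the law of large
numbers, $Z$ decreases exponentially at $\pm\infty$. The reflected process
$Z(-\,\cdot)$ is again of the form~\eqref{Z}, with $\phi(1-s)$ in place of
$\phi(s)$.

The limit experiment is the family $d\pb_\theta=Z(\theta)\,d\pb$,
$\theta\in\RR$. Under $\pb_\theta$ the law of the increments of $\ln Z$ changes
at $\theta$ instead of $0$, so that for nonnegative functionals~$F$
\begin{equation}\label{shift}
\eb\bigl[Z(\theta)\,F\bigl(Z(\theta+\cdot)/Z(\theta)\bigr)\bigr]=\eb F(Z).
\end{equation}

Our main example is the process $Z_{\gamma,f}$ studied by Dachian and
Negri~\cite{DN}, which arises in two-phase regression and, for Gaussian $f$, in
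threshold autoregression. There $X$ is a compound Poisson process of
intensity~$1$ with jumps $\ln\bigl(f(\varepsilon_k+\gamma)/f(\varepsilon_k)\bigr)$,
where $\gamma>0$ and the $\varepsilon_k$ are independent with a strictly
positive density $f$. Thus
$$
\phi(s)=1-\int_\RR f^s(x+\gamma)\,f^{1-s}(x)\,dx.
$$
Another example is $Z_0(x)=\exp\{W(x)-|x|/2\}$, where $W$ is a two-sided
Brownian motion and $\phi(s)=s(1-s)/2$. The Poisson type process of~\cite{D} is
a third one. Gushchin, Kordzakhia and Novikov~\cite{GKN} described all the
translation invariant experiments with independent increments, characterized
their weak convergence, and proved exponential bounds for the Pitman estimators.

\subsection*{The Bayesian estimators}

Given a convex loss function $\ell$ and an interval $J$, we denote by $\zeta_J$
the point minimizing
\begin{equation}\label{post}
t\mapsto\int_J\ell(t-x)\,Z(x)\,dx,
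\end{equation}
and we write $\zeta=\zeta_\RR$ and $\cR_\ell=\eb\,\ell(\zeta)$. The variable
$\zeta$ is the limit of the normalized errors of the Bayesian estimators in the
underlying models, and $\cR_\ell$ is the constant in the asymptotic minimax
bound (see~\cite[Chapter~1]{IKh}). The loss $x^2$ gives the posterior mean. The
loss
$$
\ell_\alpha(x)=(1-\alpha)\,x^++\alpha\,x^-,\qquad 0<\alpha<1,
$$
gives the posterior quantile of order $\alpha$, which we denote by $q_\alpha$.
In particular, the median $q_{1/2}$ is the efficient estimator for the absolute
error.

The limiting law of the maximum likelihood estimator was studied by
Hinkley~\cite{Hin} and by Fotopoulos, Jandhyala and Khapalova~\cite{FJK} for
random walks. For $Z_0$ its density is given in~\cite{BB} and~\cite{Yao}, and
its second moment is $26$. For the Bayesian estimators, the main published
exact result is due to Rubin and Song~\cite{RS}: for $Z_0$ the minimax
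quadratic risk is $16\sum_{n\geq1}n^{-3}\approx19.23$ (see also~\cite{NK}).
Lower bounds for the absolute error in discrete time are considered by
Chan~\cite{Chan}. We know of no explicit expression in the literature for the
distribution function of a Bayesian estimator, either for $Z_0$ or for
$Z_{\gamma,f}$. The lack of explicit laws is one of the motivations
of~\cite{DN}, where $Z_{\gamma,f}$ is approximated by $Z_0$ for small $\gamma$,
the limit $\gamma\to\infty$ is discussed, and the quadratic risks are simulated
in between.

\subsection*{The results of the present paper}

We prove that, for every L\'evy process $X$, the estimator $\zeta_{[0,T]}$ has
the law of $a(T)$, where
\begin{equation}\label{intro}
a'(r)=\frac{|\ell'(a(r)-r)|\,e^{X(r)}}{\ell'(a(r))+|\ell'(a(r)-r)|\,e^{X(r)}}\,,
\qquad a(0)=0.
\end{equation}
For $\ell(x)=|x|$ this reads
\begin{equation}\label{median}
\text{median of }e^{X(x)}dx\text{ on }[0,T]\ \law\ \int_0^T\frac{dr}{1+e^{-X(r)}}\,.
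\end{equation}
If $X$ is replaced by $\beta X$ and $\beta\to\infty$, then in the absence of
ties~\eqref{median} becomes the identity of Sparre Andersen~\cite{SA} between
the location of the maximum and the time spent above zero.

We then express both the law of $\zeta$ and the minimax risk through the same
solution. In particular, $\cR_\ell=\eb\,\ell(a(\infty))$. For the quantiles
the right-hand side of~\eqref{intro} does not depend on $a$, and the answers
become explicit. We find the Laplace transform of $q_\alpha$ on each half-line
for every process~\eqref{Z}, and its distribution function for $Z_0$. The
minimax absolute error is determined by the two-point experiments alone:
$$
\eb|q_{1/2}|=\int_0^\infty\biggl(\int\frac{d\pb_0\,d\pb_r}{d\pb_0+d\pb_r}\biggr)dr.
$$
Finally, for a given $h$, the limit $\gamma\to\infty$ of~\cite{DN} is the least
favourable model for all the losses $|x|^m$, $m\geq1$, while the limit
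$\gamma\to0$ is the most favourable symmetric model for the absolute error.
Note that for the posterior mean our result is a representation of the law,
and not a closed form of its density.

The results are stated in Section~\ref{MR} and deduced there from several
lemmas, which are proved in Section~\ref{PL}.

Several of our tools have known precedents. Rearranging the increments on the
two sides of the maximum is the classical way to Sparre Andersen's identity,
see Feller~\cite[Section~XII.8]{Fel} and Bertoin~\cite{Ber}. Running two
independent processes on a shared clock is the setting of Walsh~\cite{Wal} and
of Kaspi and Mandelbaum~\cite{KM}. What we add is the rule by which the clock
is shared. Lemma~\ref{Lbound} transposes a known property of location models
with a parameter bounded from below, see~\cite{Katz} and~\cite{MS}. Difference
equations for Mellin transforms are standard for exponential
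functionals~\cite{PS}. In the Brownian case, integrals of the kind appearing
in~\eqref{median} were studied in~\cite{SY}, and the link between exponential
functionals and the hyperbolic plane, which underlies Theorem~\ref{Tbrown}, is
described in~\cite{CM}.

\section{Distributions and risks of the Bayesian estimators}\label{MR}

\subsection*{Assumptions on the loss function}

We suppose throughout that $\ell\geq0$ is convex, vanishes at $0$ and only
there, is differentiable outside $0$, and grows at most polynomially. The
functions
$$
v(x)=\ell'(x)\quad\text{and}\quad w(x)=-\ell'(-x),\qquad x>0,
$$
are then positive, continuous, nondecreasing and of polynomial growth. The
derivative of~\eqref{post} is
\begin{equation}\label{der}
\int_{J\cap\{x<t\}}v(t-x)\,Z(x)\,dx-\int_{J\cap\{x>t\}}w(x-t)\,Z(x)\,dx.
\end{equation}
It is continuous and strictly increasing on $J$, and $\zeta_J$ is its unique
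zero. Hence $\zeta_J$ is continuous and nondecreasing in each endpoint of $J$,
infinite endpoints included.

Equation~\eqref{intro} may be singular at the origin, so we give it the
following meaning.

\begin{lemma}\label{Lode}
Let $y$ be a c\`adl\`ag function on $\RR_+$ or on $[0,T]$. There is a unique
pair of nonnegative nondecreasing functions $a,b$ such that
\begin{equation}\label{ode}
a(r)+b(r)=r\quad\text{and}\quad v(a)\,da=e^{y}\,w(b)\,db.
\end{equation}
Both are strictly increasing, $a(r)$ is a measurable function of the
restriction of $y$ to $[0,r]$, and $a'=p$ almost everywhere, where
$$
p(r)=\frac{w(b(r))\,e^{y(r)}}{v(a(r))+w(b(r))\,e^{y(r)}}\,.
$$
\end{lemma}

Unless stated otherwise, $a$, $b$ and $p$ correspond to $y=X$.

\subsection*{General convex losses}

The first theorem needs no moment assumption on $X$.

\begin{theorem}\label{Tid}
Let $X$ be any real L\'evy process, and let $Z=e^X$ on $[0,T]$. Then
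$$
\bigl(\zeta_{[0,T]},X(T)\bigr)\law\bigl(a(T),X(T)\bigr).
$$
\end{theorem}

We return to the process~\eqref{Z}. For $t>0$ and $r>0$ we put
$$
\tau_t=\inf\{r:a(r)=t\}\quad\text{and}\quad c(r)=\ln v(a(r))-\ln w(b(r)).
$$

\begin{theorem}\label{Tlaw}
The variable $a(\infty)$ is almost surely finite, and
\begin{equation}\label{risk}
\inf_{\widehat\theta}\,\sup_{\theta\in\RR}\,\eb_\theta\,\ell(\widehat\theta-\theta)
=\cR_\ell=\eb\,\ell\bigl(a(\infty)\bigr)
=\int_0^\infty\eb\,\frac{v(a(r))\,w(b(r))\,Z(r)}{v(a(r))+w(b(r))\,Z(r)}\,dr.
\end{equation}
Moreover, $\pb\{\zeta<t\}=\eb H_t$ for all $t>0$, where $H_t=1$ if
$\tau_t=\infty$, and otherwise
$$
H_t=\bigl(1-p(\tau_t)\bigr)\exp\biggl\{\int_{\tau_t}^\infty p\,dc\biggr\}.
$$
\end{theorem}

The last integral is well defined in $[-\infty,\infty)$, since both terms of
$c$ are monotone and $a(\infty)<\infty$. The law of $\zeta$ on the negative
half-line is obtained by applying the theorem to $Z(-\,\cdot)$ and
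$\ell(-\,\cdot)$.

Both theorems rest on one construction. To find the sign of~\eqref{der}, we
start two pointers at $t$ and move them in opposite directions, at speeds which
add up to $1$ and keep the two swept integrals equal. The side exhausted first
is the lighter one.

More precisely, let $X_1$ and $X_2$ be independent c\`adl\`ag processes issued
from~$0$, and put
$$
M_1(x)=\int_0^xv(u)\,e^{-X_1(u)}\,du\quad\text{and}\quad
M_2(x)=\int_0^xw(u)\,e^{X_2(u)}\,du.
$$
These functions are continuous and strictly increasing. So the equations
\begin{equation}\label{balance}
A(r)+B(r)=r\quad\text{and}\quad M_1(A(r))=M_2(B(r))
\end{equation}
define nonnegative, continuous and strictly increasing processes $A$ and $B$.
Let
\begin{equation}\label{Y}
Y(r)=X_1(A(r))+X_2(B(r)).
\end{equation}
Differentiating~\eqref{balance} we get $v(A)\,dA=e^Yw(B)\,dB$. Thus
\emph{$(A,B)$ is the solution of~\eqref{ode} corresponding to $y=Y$}.

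Let $\cF_{x_1,x_2}$ be generated by $X_1$ on $[0,x_1]$ and $X_2$ on $[0,x_2]$.
We call a \emph{schedule} any pair $(A,B)$ of nonnegative nondecreasing
processes, on $\RR_+$ or on $[0,T]$, such that $A(r)+B(r)=r$ and, for
$0\leq x\leq r$, the events $\{A(r)\leq x\}$ and $\{A(r)\geq x\}$ belong to
$\cF_{x,r-x}$. The pair~\eqref{balance} is a schedule, because these events are
decided by comparing $M_1(x)$ with $M_2(r-x)$.

\begin{lemma}\label{Lsplice}
Let $X_1$ and $X_2$ be stochastically continuous with independent increments,
and write $\eb e^{i\xi X_j(x)}=e^{\Psi_j(x,\xi)}$. For any schedule there is a
filtration to which $A$ and the process~\eqref{Y} are adapted, and in which
$$
\exp\bigl\{i\xi Y(r)-\Psi_1(A(r),\xi)-\Psi_2(B(r),\xi)\bigr\}
$$
is a martingale for every $\xi\in\RR$. In particular, if $X_1$ and $X_2$ are
copies of a L\'evy process $X$, then so is $Y$.
\end{lemma}

Let us deduce Theorem~\ref{Tid}. Fix $0<t<T$. By time reversal we can realize
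$X$ on $[0,T]$ together with two independent copies $X_1$ and $X_2$ of it, in
such a way that
\begin{equation}\label{cut}
Z(t-u)=Z(t)\,e^{-X_1(u)}\quad\text{and}\quad Z(t+u)=Z(t)\,e^{X_2(u)}
\end{equation}
for almost all $u\leq t$ and $u\leq T-t$ respectively, and
$X(T)=X_1(t)+X_2(T-t)$. By~\eqref{der} and~\eqref{balance},
$$
\{\zeta_{[0,T]}>t\}=\{M_1(t)<M_2(T-t)\}=\{A(T)>t\}.
$$
Since $Y$ is a copy of $X$, this already gives $\zeta_{[0,T]}\law a(T)$.

To include $X(T)$, for $r\leq T$ let $A^*(r)$ be the point of $[r-T+t,\,t]$
nearest to $A(r)$, and let $B^*(r)=r-A^*(r)$. This is again a schedule. The
corresponding process $Y^*$ is a copy of $X$, and $Y^*(T)=X(T)$. Let
$\sigma\leq T$ be the first time at which $A=t$ or $B=T-t$. Then $Y^*=Y$ on
$[0,\sigma]$, so the solution $(a^*,b^*)$ of~\eqref{ode} corresponding to $Y^*$
equals $(A,B)$ there. As all these functions are strictly increasing, each of
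the inequalities $a^*(T)>t$ and $A(T)>t$ is equivalent to $B(\sigma)<T-t$.
Hence, for any Borel set $\Gamma$,
$$
\{\zeta_{[0,T]}>t,\ X(T)\in\Gamma\}=\{a^*(T)>t,\ Y^*(T)\in\Gamma\},
$$
and Theorem~\ref{Tid} is proved.

Theorem~\ref{Tlaw} requires two more lemmas.

\begin{lemma}\label{Lbound}
The minimax risk equals $\cR_\ell$, and
$\cR_\ell=\eb\,\ell(\zeta_{\RR_+})<\infty$.
\end{lemma}

\begin{lemma}\label{Lchange}
Let $t>0$ and let $X_2$ be a copy of $X$. Let $X_1$ have independent
increments, distributed as those of $X$ on $[0,t]$ and as those of
$\widetilde X$ on $[t,\infty)$. Then the schedule~\eqref{balance} satisfies
$\pb\{A(\infty)<\infty\}=\eb H_t$.
\end{lemma}

Letting $T\to\infty$ in Theorem~\ref{Tid} we get $a(\infty)\law\zeta_{\RR_+}$.
So $a(\infty)$ is finite, and~\eqref{risk} follows from Lemma~\ref{Lbound} and
from $\ell(a(\infty))=\int_0^\infty v(a)\,p\,dr$. Next, define $X_1$ and $X_2$
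by~\eqref{cut} for all $u\geq0$, taking c\`adl\`ag versions. They satisfy the
assumptions of Lemma~\ref{Lchange}, and by~\eqref{der} and~\eqref{balance}
$$
\{\zeta<t\}=\{M_1(\infty)>M_2(\infty)\}=\{A(\infty)<\infty\}.
$$
This proves Theorem~\ref{Tlaw}.

\subsection*{The posterior quantiles}

For $\ell=\ell_\alpha$ we have $v=1-\alpha$ and $w=\alpha$. Putting
$z=\alpha/(1-\alpha)$ and $\rho(x)=x/(1+x)$, we get
$$
p(r)=\rho\bigl(zZ(r)\bigr)\quad\text{and}\quad a(r)=\int_0^r\rho\bigl(zZ(u)\bigr)\,du.
$$
Thus $p(r)$ is the posterior probability of $\pb_r$ against $\pb_0$, when its
prior probability is $\alpha$. For $\lambda>0$ and $|\Re s|\leq2/3$ we define
\begin{equation}\label{kappa}
\kappa_\lambda(s)=\int_0^\infty\frac{1-e^{-\lambda r}}r\;
\eb\,\frac{Z^s(r)-1}{1-Z^{-1}(r)}\,dr,
\end{equation}
where the last fraction equals $s$ if $Z(r)=1$.

\begin{theorem}\label{Tquant}
We have $\pb\{q_\alpha>0\}=\alpha$ and, for all $t>0$ and $\lambda>0$,
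\begin{gather}
\pb\{q_\alpha\geq t\}=\eb\bigl[p(\tau_t);\ \tau_t<\infty\bigr],\label{tail}\\
\eb\bigl[e^{-\lambda q_\alpha};\ q_\alpha>0\bigr]
=\frac{1+z}4\iint_{\RR^2}
\frac{z^{ik}\,e^{\kappa_\lambda(ik)-\kappa_\lambda(1/2+ij)}}
{\cosh(\pi j)\,\cosh(\pi(k-j))}\,dj\,dk.\label{laplace}
\end{gather}
The minimax risk $\cR(\alpha)=\cR_{\ell_\alpha}$ is
\begin{equation}\label{qrisk}
\cR(\alpha)=\int_0^\infty\eb\,\frac{\alpha(1-\alpha)Z(r)}{1-\alpha+\alpha Z(r)}\,dr
=\frac{\sqrt{\alpha(1-\alpha)}}2\int_\RR\frac{z^{ik}\,dk}{\phi(1/2+ik)\cosh(\pi k)}\,,
\end{equation}
and $\eb q_\alpha=-\cR'(\alpha)$.
\end{theorem}

Since $-q_\alpha$ is the quantile of order $1-\alpha$ for $Z(-\,\cdot)$, the
theorem gives the whole law of $q_\alpha$. It also shows that for $\alpha<1/2$
the confidence interval $[q_\alpha,q_{1-\alpha}]$, whose level is exactly
$1-2\alpha$, has mean length $\cR'(\alpha)-\cR'(1-\alpha)$.

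Formula~\eqref{tail} is Theorem~\ref{Tlaw} with $c$ constant, and letting
$t\to0$ gives $\pb\{q_\alpha>0\}=\alpha$. The first equality in~\eqref{qrisk}
is~\eqref{risk}, and the second one follows from the Fourier integral
$$
\rho(x)=\int_\RR\frac{x^{1/2+ik}}{2\cosh(\pi k)}\,dk.
$$
The estimator $q_\alpha$ has constant risk for every loss. So the function
$\beta\mapsto\eb\,\ell_\beta(q_\alpha)$, which is affine with slope
$-\eb q_\alpha$, lies above the smooth function $\cR(\beta)$ and touches it at
$\beta=\alpha$. This gives $\eb q_\alpha$.

It remains to obtain~\eqref{laplace}. Denote its left-hand side by $L(z)$, and
put $Ug(z)=\int_0^\infty\eb\,g(zZ(r))\,dr$. Then $L=\rho-\lambda G$, where,
by~\eqref{tail} and the substitution $t=a(r)$,
$$
G(z)=\int_0^\infty e^{-\lambda t}\,\pb\{q_\alpha\geq t\}\,dt
=\eb\int_0^\infty e^{-\lambda a(r)}\,p^2(r)\,dr.
$$
Since $\rho(x)\leq\sqrt x$, the function $U\rho^2$ is finite and $G$ is
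continuous. The equality
$1-e^{-\lambda a(r)}=\lambda\int_0^rp(u)\,e^{-\lambda(a(r)-a(u))}\,du$ and the
Markov property at time $u$ give $U\rho^2-G=\lambda U(\rho G)$, that is,
$G=U(\rho L)$. So the following lemma completes the proof.

\begin{lemma}\label{Lmellin}
Let $L$ be continuous on $(0,\infty)$, with $0\leq L\leq\rho$ and
$\rho-L=\lambda U(\rho L)$. Then $L(z)$ equals the right-hand side
of~\eqref{laplace}, which converges absolutely.
\end{lemma}

\subsection*{The processes \boldmath$Z_0$ and $Z_{\gamma,f}$}

In the Brownian case we can write the distribution function itself. Put
$$
\mu_k=\tfrac12\bigl(k^2+\tfrac14\bigr)\quad\text{and}\quad
\varphi_k(z)=z\;{}_2F_1\bigl(\tfrac12+ik,\tfrac12-ik;2;-z\bigr).
$$

\begin{theorem}\label{Tbrown}
For $Z=Z_0$ and $t>0$ we have
\begin{equation}\label{brown}
\pb\{q_\alpha\geq t\}=4\pi\int_0^\infty\frac{k\sinh(\pi k)}{\cosh^2(\pi k)}\;
\mu_k\,\varphi_k(z)\,e^{-\mu_kt}\,dk.
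\end{equation}
Moreover, $\cR(\alpha)=-2\alpha\ln\alpha-2(1-\alpha)\ln(1-\alpha)$, and
$$
\eb|q_{1/2}|=4\ln2,\qquad \eb q_{1/2}^2=\frac{4\pi^2}3+16\ln^22\approx20.85.
$$
\end{theorem}

So the interval $[q_\alpha,q_{1-\alpha}]$ has mean length
$4\ln\bigl((1-\alpha)/\alpha\bigr)$. For the quadratic loss the posterior
median has relative efficiency about $0.92$, against $0.74$ for the maximum
likelihood estimator.

Formula~\eqref{brown} follows from~\eqref{tail}, Fubini's theorem and the next
lemma.

\begin{lemma}\label{Leigen}
We have $|\varphi_k(x)|\leq Cx^{3/4}$ uniformly in $k\geq0$ and $x>0$, and for
$t=0$ the right-hand side of~\eqref{brown} equals $\rho(z)$. If $Z=Z_0$, then
$\sup_{r\geq0}Z^{3/4}(r)$ is integrable and
$$
\eb\bigl[\varphi_k\bigl(zZ(\tau_t)\bigr);\ \tau_t<\infty\bigr]=e^{-\mu_kt}\varphi_k(z).
$$
\end{lemma}

For the constants, recall that $W(r)-r/2$ has potential density
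$2\min(1,e^{-x})$, so that $Ug(z)=2\int_0^\infty g(zx)\min(1,x)\,x^{-2}\,dx$.
This gives the value of $\cR(\alpha)=(1-\alpha)\,U\rho(z)$, hence that of
$\eb|q_{1/2}|=2\cR(1/2)$, as well as $U\rho^2(z)=2\ln(1+z)$. By symmetry,
\eqref{tail} and the Markov property,
$$
\eb q_{1/2}^2=4\,\eb\int_0^\infty a\,p^2\,dr=4\,U(\rho\,U\rho^2)(1)
=16\int_0^\infty\frac{\min(1,x)\ln(1+x)}{x(1+x)}\,dx.
$$
The parts of the last integral over $(0,1)$ and $(1,\infty)$ are
$\frac12\ln^22$ and $\frac{\pi^2}{12}+\frac12\ln^22$, which concludes the proof
of Theorem~\ref{Tbrown}.

For $Z_{\gamma,f}$, let
$\Lambda_n=\prod_{k=1}^nf(\varepsilon_k+\gamma)/f(\varepsilon_k)$. The holding
times having mean~$1$, formula~\eqref{qrisk} gives the minimax absolute error
for all $\gamma$ and $f$:
$$
\eb|q_{1/2}|=\sum_{n=0}^\infty\eb\,\frac{\Lambda_n}{1+\Lambda_n}\,.
$$
If $f$ is standard Gaussian, then $\phi(1/2+ik)=1-e^{-\gamma^2\mu_k}$. Using
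$0\leq(1-e^{-x})^{-1}-x^{-1}-\frac12\leq x/12$, we obtain for every $\gamma>0$
$$
\eb|q_{1/2}|=\int_0^\infty\frac{dk}{(1-e^{-\gamma^2\mu_k})\cosh(\pi k)}
=\frac{4\ln2}{\gamma^2}+\frac14+\delta_\gamma,\qquad
0\leq\delta_\gamma\leq\frac{\gamma^2}{96}\,.
$$

\subsection*{The extremal models}

\begin{theorem}\label{Text}
Let $Z$ be any process~\eqref{Z}, and let $\eta$ be a standard exponential
variable. If $\ell$ is even and $\ln\ell'$ is concave on $(0,\infty)$, then
\begin{equation}\label{upper}
\cR_\ell\leq\eb\,\ell\Bigl(\frac\eta{2h}\Bigr).
\end{equation}
In particular, the minimax risk for $|x|^m$, $m\geq1$, is at most
$\Gamma(m+1)/(2h)^m$. If $Z$ is symmetric, that is, $\phi(s)=\phi(1-s)$, then
\begin{equation}\label{two}
\frac{\ln2}{2h}\leq\eb|q_{1/2}|\leq\frac1{2h}\,.
\end{equation}
The lower bound is attained by $Z_0$. For every $f$, the upper bounds are
attained by $Z_{\gamma,f}$ in the limit $\gamma\to\infty$.
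\end{theorem}

Note that~\eqref{two} applies to $Z_{\gamma,f}$ whenever $f$ is even.

Indeed, for an even loss $w=v$. Since $a+b=r$ and $\ln v$ is concave, the
fraction in~\eqref{risk} is at most
$$
\tfrac12\sqrt{v(a)\,v(b)\,Z(r)}\leq\tfrac12\,v(r/2)\sqrt{Z(r)}.
$$
Hence $\cR_\ell\leq\frac12\int_0^\infty v(r/2)\,e^{-hr}\,dr$, which
is~\eqref{upper}. For $Z_{\gamma,f}$ we have $a(r)=r/2$ until the first event
of the Poisson process, so $\cR_\ell\geq\eb\,\ell(\eta/2)$. As $h\to1$ when
$\gamma\to\infty$, the bound is sharp.

In the symmetric case $\phi(1/2+ik)$ is real. Let $\sigma_0^2$ and $\nu$ be the
Gaussian variance and the L\'evy measure of $X$. The L\'evy--Khintchine formula
and the condition $\phi(1)=0$ give
$$
\phi(1/2+ik)=\frac{\sigma_0^2}8\,(1+4k^2)
+\int_\RR\Bigl(\cosh\frac x2-\cos(kx)\Bigr)e^{x/2}\,\nu(dx).
$$
Since $1-\cos(kx)\leq k^2x^2/2\leq4k^2\bigl(\cosh(x/2)-1\bigr)$, we get
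$0<\phi(1/2+ik)\leq h\,(1+4k^2)$, with equality for $Z_0$. By~\eqref{qrisk},
the product $h\,\eb|q_{1/2}|$ is therefore at least its value for $Z_0$, which
is $\frac18\cdot4\ln2$. Theorem~\ref{Text} is proved.

\section{Proofs of the lemmas}\label{PL}

Below $C$ denotes finite constants, which may change from line to line.

\subsection*{Proof of Lemma~\ref{Lode}}

Nondecreasing functions with $a(r)+b(r)=r$ are $1$-Lipschitz, and the second
equation in~\eqref{ode} can be written as
\begin{equation}\label{int}
\ell(a(r))=\int_0^re^{y(u)}\,d\ell(-b(u)).
\end{equation}
If one of $a(r)$ and $b(r)$ vanishes, then by~\eqref{int} so does the other.
So both are positive for $r>0$, and almost everywhere
$$
a'(r)=\frac{w(r-a(r))\,e^{y(r)}}{v(a(r))+w(r-a(r))\,e^{y(r)}}\in(0,1).
$$
This gives the strict monotonicity. The right-hand side is nonincreasing in
$a(r)$. So the squared difference of two solutions is nonincreasing and
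vanishes at $0$, which gives uniqueness on every interval $[0,r]$.

For the existence, replace $v(x)$ and $w(x)$ by $v(x\vee n^{-1})$ and
$w(x\vee n^{-1})$. By Carath\'eodory's theorem the differential equation then
has a solution $a_n$ issued from $0$. Put $b_n(r)=r-a_n(r)$. The corresponding
losses $\ell_n$ converge to $\ell$ and are uniformly Lipschitz on compact sets.
Along a subsequence, $(a_n,b_n)$ converges locally uniformly to some $(a,b)$.
The derivatives of $\ell_n(-b_n)$ then converge weakly$^*$ in $L^\infty[0,r]$
to that of $\ell(-b)$, and so~\eqref{int} passes to the limit.

The same compactness argument, together with uniqueness, shows that $a(r)$
depends continuously on $e^y$ in the norm of $L^1[0,r]$. In particular, it is
measurable.

\subsection*{Proof of Lemma~\ref{Lsplice}}

Order the points $\mathbf x=(x_1,x_2)$ of $\RR_+^2$ coordinatewise, and put
$S(r)=(A(r),B(r))$. The event $\{S(r)\leq\mathbf x\}$ is empty if $x_1+x_2<r$.
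Otherwise it equals
$$
\{A(r)\leq x_1\wedge r\}\cap\{A(r)\geq r-(x_2\wedge r)\}.
$$
In both cases it belongs to $\cF_{\mathbf x}$. Let $\cG_r$ consist of the
events $\Gamma$ such that $\Gamma\cap\{S(r)\leq\mathbf x\}\in\cF_{\mathbf x}$
for all $\mathbf x$. Since $S$ is nondecreasing, $(\cG_r)$ is a filtration. The
process $S$ is adapted to it, and so is $Y$, by the right continuity of $X_1$
and $X_2$.

Fix an integer $K$ and put $\mathbf K=(K,K)$. The field
$$
\mathcal E(\mathbf x)=\exp\bigl\{i\xi X_1(x_1)+i\xi X_2(x_2)
-\Psi_1(x_1,\xi)-\Psi_2(x_2,\xi)\bigr\}
$$
is bounded and right continuous on $[0,K]^2$, and
$\mathcal E(\mathbf x)=\eb\bigl(\mathcal E(\mathbf K)\mid\cF_{\mathbf x}\bigr)$
there. Let $r\leq K$ and $\Gamma\in\cG_r$. Let $S_n$ be obtained by rounding
both coordinates of $S(r)$ up to multiples of $2^{-n}$. Then
$\Gamma\cap\{S_n=\mathbf x\}\in\cF_{\mathbf x}$, and summing over the finitely
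many values of $S_n$ we get
$$
\eb[\mathcal E(S_n);\Gamma]=\eb[\mathcal E(\mathbf K);\Gamma].
$$
Letting $n\to\infty$ gives
$\mathcal E(S(r))=\eb\bigl(\mathcal E(\mathbf K)\mid\cG_r\bigr)$, which is the
martingale property.

If $X_1$ and $X_2$ are copies of $X$, then $\Psi_j(x,\xi)=x\Psi(\xi)$, and the
martingale is $e^{i\xi Y(r)-r\Psi(\xi)}$. So $Y(r+u)-Y(r)$ is independent of
$\cG_r$ and has the law of $X(u)$.

\subsection*{Proof of Lemma~\ref{Lbound}}

By~\eqref{shift}, the estimator $\zeta$ has constant risk $\cR_\ell$, and the
Bayes risk of the uniform prior on $[0,T]$ is
$\int_0^1\eb\,\ell\bigl(\zeta_{[-uT,(1-u)T]}\bigr)\,du$. By Fatou's lemma, its
lower limit as $T\to\infty$ is at least $\cR_\ell$. So $\cR_\ell$ is the
minimax risk.

Next we bound some moments. Choose $n$ such that $|\ell'(x)|\leq C(1+|x|)^n$,
and put $I_\pm=\int_0^\infty(1+x)^nZ(\pm x)\,dx$. For $0<s<1$ and integers
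$j\geq0$, independence of the increments and Jensen's inequality give
$\eb\bigl(\int_j^{j+1}Z\bigr)^s\leq e^{-j\phi(s)}$. Hence $\eb I_+^s<\infty$,
and by reflection $\eb I_-^s<\infty$.

Write $\zeta_+=\zeta_{\RR_+}$. If $\zeta_+>t\geq2$, then by~\eqref{der}
$$
1\leq C\;\frac{Z(1)}{\int_0^1Z(x)\,dx}\cdot\frac{Z(t)}{Z(1)}\cdot I',
$$
where $I'$ is a copy of $I_+$ and the three factors are independent. By
Jensen's inequality the first factor is at most $\int_0^1Z(1)/Z(x)\,dx$, which
has mean~$1$. Taking square roots and expectations, we get
$\pb\{\zeta_+>t\}\leq Ce^{-ht}$. Since $\zeta_{\RR_-}\leq\zeta\leq\zeta_+$, by
reflection both $\zeta_+$ and $\zeta$ have moments of all orders.

Now put $m_x=\zeta_{[x,\infty)}$ and
$$
V(x)=\int_x^\infty\ell(m_x-u)\,Z(u)\,du,\qquad
D(x)=\int_x^\infty\ell(\zeta-u)\,Z(u)\,du-V(x)\geq0.
$$
For $x<x'$, the minimality of $m_x$ and $m_{x'}$ implies
$$
\int_x^{x'}\ell(m_x-u)\,Z(u)\,du\leq V(x)-V(x')\leq\int_x^{x'}\ell(m_{x'}-u)\,Z(u)\,du.
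$$
As $m_x$ is continuous in $x$, summing over fine partitions of $[0,1]$ yields
$$
D(0)-D(1)=\int_0^1\bigl(\ell(\zeta-x)-\ell(m_x-x)\bigr)\,Z(x)\,dx.
$$
By~\eqref{shift}, the right-hand side has mean
$\eb\,\ell(\zeta)-\eb\,\ell(\zeta_+)$. Also, $D(1)$ equals $Z(1)$ times the
functional $D(0)$ evaluated at $Z(1+\cdot)/Z(1)$, so~\eqref{shift} gives
$\eb D(1)=\eb D(0)$. It remains to check that this mean is finite.

By convexity,
$$
D(0)\leq|\zeta-\zeta_+|\;\biggl|\int_0^\infty\ell'(\zeta-u)\,Z(u)\,du\biggr|.
$$
Since $\zeta$ is the zero of~\eqref{der} for $J=\RR$, the last integral is the
opposite of the same integral over $\RR_-$. Bounding it by the geometric mean
of the two resulting estimates, we get
$$
D(0)\leq C\,\bigl(1+|\zeta|+\zeta_+\bigr)^{n+1}\sqrt{I_+I_-}\,.
$$
The variables $I_+$ and $I_-$ are independent and have moments of order $3/4$.
So $\sqrt{I_+I_-}\in L^{3/2}$, and H\"older's inequality gives
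$\eb D(0)<\infty$.

\subsection*{Proof of Lemma~\ref{Lchange}}

We first find the density of the law of $Y$ with respect to that of $X$. In
this step $p$, $c$ and $\tau=\tau_t$ correspond to $y=Y$, for which the
solution of~\eqref{ode} is $(A,B)$.

Let $\cA$ be the generator of $X$. The generator of $\widetilde X$ is
$\widetilde\cA g=e^{-y}\cA(e^yg)$. After the time $\tau$ the schedule reads
increments of $\widetilde X$ at speed $p$, and increments of $X$ at speed
$1-p$. The exponential martingales of Lemma~\ref{Lsplice} identify the
characteristics of $Y$ (see~\cite[Section~II.2d]{JS}). Namely, in the right
continuous version of $(\cG_r)$, the process $Y$ is a semimartingale with local
generator $\cA$ before $\tau$, and $(1-p)\cA+p\widetilde\cA$ after $\tau$.

We have $1-p=1/(1+e^{Y-c})$. Consider the function
$$
g(c,y)=\frac{e^{i\xi y}}{1+e^{y-c}}\,,
$$
which is bounded together with its derivatives. Viewing $p$ as a function of
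$(c,y)$ and letting the generators act on $y$, we have $\partial_cg=pg$ and
$$
(1-p)\cA g+p\widetilde\cA g=(1-p)\,\cA\bigl((1+e^{y-c})\,g\bigr)=-\phi(i\xi)\,g.
$$
Put $N(r)=1$ for $r\leq\tau$, and
$$
N(r)=\frac{1-p(r)}{1-p(\tau)}\exp\biggl\{-\int_\tau^rp\,dc\biggr\}\quad\text{for }r>\tau.
$$
After $\tau$ the process $c$ is continuous and of locally finite variation. So
It\^o's formula shows that $N(r)\,e^{i\xi Y(r)+r\phi(i\xi)}$ is a local
martingale for every $\xi$.

For $\tau\leq r\leq T$ we have
$$
N(r)\leq\frac{w(T)}{(1-p(\tau))\,w(B(\tau))}\,.
$$
This bound is finite and is known at time $\tau$. Localizing on the events
where it is at most $n$ and letting $n\to\infty$, we get $\eb N(T)=1$. Thus $N$
is a martingale, and so are the above local martingales, being dominated by
$CN$ on $[0,T]$. Consequently, under the measure $N(T)\,d\pb$ the process $Y$
on $[0,T]$ has the law of $X$. By Lemma~\ref{Lode}, $N(T)$ is a strictly
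positive functional of this process. Hence the required density is $1/N(T)$.

From now on $p$, $c$, $\tau$ and $N$ correspond to $y=X$. For $x\geq t$ we have
shown that
\begin{equation}\label{dens}
\pb\{A(T)\leq x\}=\eb\bigl[1/N(T);\ a(T)\leq x\bigr].
\end{equation}
Put $H(T)=1$ if $T<\tau$, and
$H(T)=(1-p(\tau))\exp\bigl\{\int_\tau^Tp\,dc\bigr\}$ otherwise. Then
$H(T)\to H_t$ as $T\to\infty$. On the event $\{a(T)\leq x\}$ we have
$$
H(T)\leq\frac{v(x)}{v(t)}\quad\text{and}\quad
0\leq\frac1{N(T)}-H(T)\leq\frac{v(x)\,w(T)}{v^2(t)}\,Z(T).
$$

Let us show that the last term is negligible. Let $T\geq4x+2$ and $a(T)\leq x$.
The set of $u\in[T/2,T]$ such that $p(u)\leq1/2$ has measure at least
$T/2-2x\geq1$. For such $u$ we have $b(u)\geq1$, and so
$Z(u)\leq C_x=v(x)/w(1)$. As $Z$ is a martingale on $\RR_+$,
$$
\eb\bigl[Z(T);\ a(T)\leq x\bigr]\leq\int_{T/2}^T\eb\bigl[Z(u);\ Z(u)\leq C_x\bigr]\,du
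\leq\frac{\sqrt{C_x}}h\,e^{-hT/2}.
$$
The function $w$ grows polynomially. So we can let $T\to\infty$
in~\eqref{dens}, using dominated convergence for $H(T)$, and obtain
$$
\pb\{A(\infty)\leq x\}=\eb\bigl[H_t;\ a(\infty)\leq x\bigr].
$$
By Theorem~\ref{Tid}, $a(\infty)\law\zeta_{\RR_+}$ is finite, and the lemma
follows by letting $x\to\infty$.

\subsection*{Proof of Lemma~\ref{Lmellin}}

Write $\widehat g(s)=\int_0^\infty z^{-s-1}g(z)\,dz$ and put $u(z)=L(z)/(1+z)$.
Since $0\leq u(z)\leq z/(1+z)^2$, the function $\widehat u$ is analytic for
$|\Re s|<1$ and bounded for $|\Re s|\leq1/2$. We have $L=u+zu$ and $\rho L=zu$.
On the line $\Re s=1/2$ we also have $\widehat\rho(s)=\pi/\sin(\pi s)$ and, by
Fubini's theorem, $\widehat{Ug}(s)=\widehat g(s)/\phi(s)$ for $g=\rho L$. So
the equation for $L$ becomes
\begin{equation}\label{diff}
\widehat u(s)+\Bigl(1+\frac\lambda{\phi(s)}\Bigr)\,\widehat u(s-1)
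=\frac\pi{\sin(\pi s)}\,,\qquad\Re s=\frac12\,.
\end{equation}

Write $\kappa=\kappa_\lambda$. For $|\Re s|\leq2/3$ and $x\in\RR$,
$$
\biggl|\frac\partial{\partial s}\,\frac{e^{sx}-1}{1-e^{-x}}\biggr|
=\biggl|\frac{x\,e^{sx}}{1-e^{-x}}\biggr|\leq C\,\bigl(e^{x/4}+e^{3x/4}\bigr).
$$
Hence~\eqref{kappa} converges, and inside this strip $\kappa$ is analytic with
bounded derivative. For $\Re s=1/2$, Frullani's integral gives
\begin{equation}\label{frul}
\kappa(s)-\kappa(s-1)=\int_0^\infty\frac{1-e^{-\lambda r}}r\,e^{-r\phi(s)}\,dr
=\ln\Bigl(1+\frac\lambda{\phi(s)}\Bigr).
\end{equation}
The logarithm is the principal one, and its imaginary part lies in
$(-\pi/2,\pi/2)$ because $\Re\phi(s)>0$.

The function $k\mapsto\int_{-1/2}^{1/2}\kappa(x+ik)\,dx$ has derivative
$i\bigl(\kappa(\frac12+ik)-\kappa(-\frac12+ik)\bigr)$. By~\eqref{frul}, its
real part is Lipschitz with constant $\pi/2$. As $\kappa'$ is bounded, it
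follows that
\begin{equation}\label{growth}
|\Re\kappa(s)-\Re\kappa(s')|\leq C+\frac\pi2\,|\Im(s-s')|
\qquad\text{for }|\Re s|,\,|\Re s'|\leq\frac12\,.
\end{equation}

Put $F=e^{-\kappa}\,\widehat u$. By~\eqref{diff} and~\eqref{frul},
$$
F\bigl(\tfrac12+ij\bigr)+F\bigl(-\tfrac12+ij\bigr)
=\frac{\pi\,e^{-\kappa(1/2+ij)}}{\cosh(\pi j)}\,,\qquad j\in\RR.
$$
By~\eqref{growth}, $|F(s)|\leq Ce^{\pi|\Im s|/2}$ in the strip
$|\Re s|\leq1/2$. So we can apply the residue theorem in this strip to
$\pi F(s)/\sin(\pi(s-ik))$, whose only possible pole there is $ik$. We get
$$
F(ik)=\frac12\int_\RR\frac{F(\frac12+ij)+F(-\frac12+ij)}{\cosh(\pi(k-j))}\,dj,
$$
that is,
$$
\widehat u(ik)=\frac\pi2\int_\RR
\frac{e^{\kappa(ik)-\kappa(1/2+ij)}}{\cosh(\pi j)\,\cosh(\pi(k-j))}\,dj.
$$
By~\eqref{growth}, the integrand is at most $Ce^{-\pi|j|-\pi|k-j|/2}$ in
modulus, and so is integrable on $\RR^2$. The function $u$ being continuous,
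Fourier inversion gives $u(z)=(2\pi)^{-1}\int_\RR z^{ik}\,\widehat u(ik)\,dk$
for all $z>0$. Multiplying by $1+z$ we obtain~\eqref{laplace}.

\subsection*{Proof of Lemma~\ref{Leigen}}

Let $P_k(x)={}_2F_1(\frac12+ik,\frac12-ik;1;-x)$ be the Legendre function of
degree $-\frac12+ik$ at the point $1+2x$. We use three classical facts
(see~\cite{Meh} and~\cite[Chapter~7]{Leb}): the bound
$|P_k(x)|\leq P_0(x)\leq C(1+x)^{-1/4}$, Legendre's equation
$\bigl(x(1+x)P_k'\bigr)'=-2\mu_kP_k$, and Mehler's formula
\begin{equation}\label{mehler}
\frac1{1+x}=2\pi\int_0^\infty\frac{k\sinh(\pi k)}{\cosh^2(\pi k)}\,P_k(x)\,dk,
\qquad x\geq0.
\end{equation}

We have $\varphi_k(x)=\int_0^xP_k(u)\,du$, which gives the bound on
$\varphi_k$. Integrating Legendre's equation from $0$, we get
\begin{equation}\label{eigen}
x(1+x)\,P_k'(x)=x(1+x)\,\varphi_k''(x)=-2\mu_k\,\varphi_k(x).
\end{equation}
This also bounds $P_k'$, and allows us to differentiate~\eqref{mehler} under
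the integral sign. Multiplying the result by $-x(1+x)$, we obtain the stated
expansion of $\rho$.

Finally, let $Z=Z_0$. Then $dZ=Z\,dW$ and $da=\rho(zZ)\,dr$ on $\RR_+$, so
by~\eqref{eigen} and It\^o's formula $e^{\mu_ka(r)}\varphi_k(zZ(r))$ is a local
martingale. Stopped at $\tau_t$, it is dominated by a constant multiple of
$\sup_{r\geq0}Z^{3/4}(r)$, which is integrable because
$\pb\{\sup_{r\geq0}Z(r)>x\}\leq1/x$. On the event $\{\tau_t=\infty\}$ it tends
to $0$, since $Z(r)\to0$. Optional stopping gives the last assertion of the
lemma.

\begin{thebibliography}{99}

\bibitem{Ber} J.~Bertoin, Splitting at the infimum and excursions in half-lines
for random walks and L\'evy processes, \emph{Stochastic Process. Appl.}
\textbf{47} (1993), 17--35.

\bibitem{BB} P.K.~Bhattacharya and P.J.~Brockwell, The minimum of an additive
process with applications to signal estimation and storage theory,
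\emph{Z.~Wahrsch. Verw. Gebiete} \textbf{37} (1976), 51--75.

\bibitem{Chan} H.P.~Chan, Minimizing change-point estimation error,
arXiv:2302.00235.

\bibitem{CM} A.~Comtet and C.~Monthus, Diffusion in a one-dimensional random
medium and hyperbolic Brownian motion, \emph{J.~Phys.~A} \textbf{29} (1996),
1331--1345.

\bibitem{D} S.~Dachian, On limiting likelihood ratio processes of some
change-point type statistical models, \emph{J.~Statist. Plann. Inference}
\textbf{140} (2010), 2682--2692.

\bibitem{DN} S.~Dachian and I.~Negri, On compound Poisson processes arising in
change-point type statistical models as limiting likelihood ratios,
\emph{Stat. Inference Stoch. Process.} \textbf{14} (2011), 255--271;
arXiv:1007.2758.

\bibitem{Fel} W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{FJK} S.B.~Fotopoulos, V.K.~Jandhyala and E.~Khapalova, Exact
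asymptotic distribution of change-point mle for change in the mean of Gaussian
sequences, \emph{Ann. Appl. Stat.} \textbf{4} (2010), 1081--1104.

\bibitem{GKN} A.~Gushchin, N.~Kordzakhia and A.~Novikov, Translation invariant
statistical experiments with independent increments, \emph{Stat. Inference
Stoch. Process.} \textbf{21} (2018), 363--383.

\bibitem{Hin} D.V.~Hinkley, Inference about the change-point in a sequence of
random variables, \emph{Biometrika} \textbf{57} (1970), 1--17.

\bibitem{IKh} I.A.~Ibragimov and R.Z.~Khasminskii, \emph{Statistical
Estimation. Asymptotic Theory}, Springer, 1981.

\bibitem{JS} J.~Jacod and A.N.~Shiryaev, \emph{Limit Theorems for Stochastic
Processes}, 2nd ed., Springer, 2003.

\bibitem{KM} H.~Kaspi and A.~Mandelbaum, L\'evy bandits: multi-armed bandits
driven by L\'evy processes, \emph{Ann. Appl. Probab.} \textbf{5} (1995),
541--565.

\bibitem{Katz} M.W.~Katz, Admissible and minimax estimates of parameters in
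truncated spaces, \emph{Ann. Math. Statist.} \textbf{32} (1961), 136--142.

\bibitem{Leb} N.N.~Lebedev, \emph{Special Functions and Their Applications},
Dover, 1972.

\bibitem{MS} \'E.~Marchand and W.E.~Strawderman, Improving on the minimum risk
equivariant estimator of a location parameter which is constrained to an
interval or a half-interval, \emph{Ann. Inst. Statist. Math.} \textbf{57}
(2005), 129--143.

\bibitem{Meh} F.G.~Mehler, Ueber eine mit den Kugel- und Cylinderfunctionen
verwandte Function und ihre Anwendung in der Theorie der
Elektricit\"atsvertheilung, \emph{Math. Ann.} \textbf{18} (1881), 161--194.

\bibitem{NK} A.~Novikov and N.~Kordzakhia, Pitman estimators: an asymptotic
variance revisited, \emph{Theory Probab. Appl.} \textbf{57} (2013), 521--529.

\bibitem{PS} P.~Patie and M.~Savov, Bernstein-gamma functions and exponential
functionals of L\'evy processes, \emph{Electron. J.~Probab.} \textbf{23}
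(2018), paper~75.

\bibitem{RS} H.~Rubin and K.-S.~Song, Exact computation of the asymptotic
efficiency of maximum likelihood estimators of a discontinuous signal in a
Gaussian white noise, \emph{Ann. Statist.} \textbf{23} (1995), 732--739.

\bibitem{SY} P.~Salminen and M.~Yor, Perpetual integral functionals as hitting
and occupation times, \emph{Electron. J.~Probab.} \textbf{10} (2005), 371--419.

\bibitem{SA} E.~Sparre Andersen, On sums of symmetrically dependent random
variables, \emph{Skand. Aktuarietidskr.} \textbf{36} (1953), 123--138.

\bibitem{Wal} J.B.~Walsh, Optional increasing paths, in \emph{Processus
al\'eatoires \`a deux indices}, Lecture Notes in Math. \textbf{863}, Springer,
1981, 172--201.

\bibitem{Yao} Y.-C.~Yao, Approximating the distribution of the maximum
likelihood estimate of the change-point in a sequence of independent random
variables, \emph{Ann. Statist.} \textbf{15} (1987), 1321--1328.

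\end{thebibliography}

\end{document}
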